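# STRONG GAUSSIAN APPROXIMATION OF AUTOMATIC SPECTRAL DENSITY ESTIMATORS FOR LINEAR RANDOM FIELDS ON A LATTICE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel estimators of the spectral density of a linear random field with summable coefficients, positive spectrum and more than four moments. The lag window is Lipschitz with compact support. With $n$ observations and at most $b_n=O(n/\log n)$ lags, we couple the normalized estimator with a Gaussian process whose law depends only on the spectral density. The error is of order $(\det M)^{-1/2}+(b_n/n)^{1/2}\log n$, simultaneously for all frequencies and all admissible smoothing matrices $M$. For nonnegative windows and $\det M\asymp b_n\asymp n^a$, $a\in(0,1)$, $a\ne1/2$, no approximation of this kind has a better rate in general. Under slightly stronger conditions we obtain bootstrap confidence bands with a data-driven matrix $m_n\widehat S_n$. Its estimation can be ignored if the error of $\widehat S_n$ is $o_p((\log m_n)^{-1/2})$. At any rate slower than $(\log m_n)^{-1/2}$, ignoring it can drive the coverage to zero.

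**Keywords:** Random field, spectral density, smoothing matrix, strong approximation, confidence band, bootstrap.

**AMS subject classifications:** Primary 62M30; secondary 62M15, 60F17, 62G15.

## 1. INTRODUCTION

A spectral estimate is usually read as a whole surface, in search of peaks or anisotropy, and its smoothing is usually chosen from the same data. Inference therefore needs a distribution theory that is uniform in both the frequency and the smoothing parameter.

Vidal-Sanz (2009) took up this problem for linear fields on $\mathbb Z^d$ and smoothing matrices $M=m_nS$. His Theorem 3 assumes eight moments and $m_n^d=o(n^{1/2})$. Its first part gives weak convergence in $S$ at finitely many frequencies. Its second part asserts that, if $m_n^{d+1}=O(n^{1/2})$ and $S$ is estimated consistently, the normalized estimator converges weakly as a continuous function of the frequency. That assertion has to be reformulated, because the stated limit has independent values at distinct frequencies and so has no continuous version.

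Uniform distribution theory is better developed for time series with deterministic bandwidths. Woodroofe and Van Ness (1967) found the limit law of the maximum deviation over a grid of frequencies, and Liu and Wu (2010) extended it to nonlinear series. Kreiss, Leucht and Paparoditis (2024) approximate the law of the maximum over all Fourier frequencies under more than sixteen moments, and Chang et al. (2022) treat high-dimensional series. These results concern the law of a maximum, not the path of the estimator. Closest to our approach, Neumann and Paparoditis (2008) use strong approximations to justify bootstrap bands for Gaussian time series. For fields, Ng and Yau (2020) prove uniform consistency without linearity, and Bonnerjee and Karmakar (2026) give strong approximations of partial sums.

This paper approximates the entire path, jointly in the frequency and the smoothing matrix, for non-Gaussian linear fields of any dimension with positive spectrum (Theorem 1). More than four moments suffice, the number of lags may be as large as $n/\log n$, and the smoothing matrix may depend on the data in any way. Theorem 2 gives lower bounds for both terms of the error. To our knowledge these results are new even for $d=1$. Theorem 3 extends the first part of Vidal-Sanz's theorem to $m_n^d=o(n/\log^2n)$ and moments of order $p>4$. Theorem 4 determines how accurately $S$ must be estimated before its estimation can be ignored in a confidence band. Unlike several of the papers above, we do not cover nonlinear processes.

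The proof bounds a transport cost by the velocity of a Gaussian interpolation, an idea of Otto and Villani (2000). We expand that velocity in Hermite polynomials by means of exchangeable pairs, following Bonis (2020) and Fang and Koike (2023); the latter also treat a single quadratic form. Projected and coordinatewise transport bounds appear in Fang and Koike (2024) and Ruan (2026). Our technical contribution is Lemma 1, which controls every direction of a large family of quadratic forms under one coupling.

Let $\{X_t:t\in\mathbb Z^d\}$ be stationary, with mean $\mu$, covariances $\gamma_l$ and spectral density $f(\lambda)=(2\pi)^{-d}\sum_l\gamma_le^{-il\cdot\lambda}$ on $\Pi^d=[-\pi,\pi]^d$. It is observed on a rectangle $N$ with sides $n_1,\dots,n_d$, and limits are taken as $n=\prod_rn_r\to\infty$. Put $N(l)=\{t\in N:t+l\in N\}$ and $n(l)=\prod_r(n_r-|l_r|)$. With $\bar X$ the sample mean, the edge-corrected covariances of Guyon (1982) are

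$$c_l^*=\frac1{n(l)}\sum_{t\in N(l)}(X_t-\bar X)(X_{t+l}-\bar X).$$

We use them on a box of lags $\Lambda_n=\prod_r\{-L_r,\dots,L_r\}$ with $b_n$ elements.

**A.1.** *For some $c_0<1$, $L_r\le c_0n_r$ for all $r$, and $b_n\log n=O(n)$.*

## 2. MODIFIED ESTIMATORS AND THEIR GAUSSIAN COUNTERPARTS

### 2.1. Kernel estimators

**A.2.** *The lag window $k:\mathbb R^d\to\mathbb R$ is even and Lipschitz, vanishes outside $[-1,1]^d$, and has $k(0)=1$.*

Let $\mathcal M_n$ be the set of symmetric matrices $M$ with all eigenvalues at least one and with $k(M^{-1}l)=0$ for $l\notin\Lambda_n$. For $M\in\mathcal M_n$ define

$$\widetilde f_M(\lambda)=(2\pi)^{-d}\sum_{l\in\Lambda_n}k(M^{-1}l)\,c_l^*e^{-il\cdot\lambda},\qquad \nu_n(\lambda,M)=\Big(\frac n{\det M}\Big)^{1/2}\big(\widetilde f_M(\lambda)-f_M(\lambda)\big),$$

where $f_M$ is given by the first formula with $\gamma_l$ in place of $c_l^*$. Centering at $E\widetilde f_M$ instead changes $\nu_n$ by $O((b_n/n)^{1/2})$ uniformly; see (13).

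The periodogram $I_g$ of Robinson and Vidal-Sanz (2006) keeps the covariances $c_l^*$ with $|l_r|\le g(n_r)$. If $L_r\le g(n_r)$, then $\widetilde f_M$ is the modified lag windowed estimator of Vidal-Sanz (2009). If also $L_r+g(n_r)<n_r$, no lag is aliased, and $\widetilde f_M$ coincides with the corresponding smoothing of $I_g$ over the Fourier frequencies. Our results then cover both estimators.

### 2.2. Approximating processes

For an even real sequence $w=(w_l)$ supported on $\Lambda_n$, let $\Theta(w)$ be the matrix with entries

$$\Theta(w)_{st}=\sqrt n\,w_{t-s}/n(t-s),\qquad s,t\in N,$$

and zeros elsewhere. Let $\Gamma=(\gamma_{t-s})$ and $w^{\lambda,M}_l=k(M^{-1}l)\cos(l\cdot\lambda)$. We write $G_n$ for a continuous centered Gaussian process with

$$Cov[G_n(\lambda,M),G_n(\lambda',M')]=\frac{2\operatorname{tr}\{\Theta(w^{\lambda,M})\,\Gamma\,\Theta(w^{\lambda',M'})\,\Gamma\}}{(2\pi)^{2d}(\det M\det M')^{1/2}}.\tag{1}$$

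This is the covariance that $\nu_n$ would have for a Gaussian field with known mean. It depends on the field only through $f$.

A second process involves no unknown quantity. Let $\zeta_l=\zeta_{-l}$ be centered normal variables, independent apart from this symmetry, with variance $1$ for $l\ne0$ and variance $2$ for $l=0$. Set

$$Z_n(\lambda,M)=(\det M)^{-1/2}\sum_{l\in\Lambda_n}k(M^{-1}l)\Big(\frac n{n(l)}\Big)^{1/2}\zeta_l\cos(l\cdot\lambda).\tag{2}$$

## 3. MAIN RESULTS

We make the following assumptions on the field.

**A.3.** *$X_t=\mu+\sum_j\beta_j\varepsilon_{t-j}$, where $\sum_j|\beta_j|<\infty$ and the $\varepsilon_t$ are i.i.d. with mean zero, variance one and $E|\varepsilon_0|^p<\infty$ for some $p>4$.*

**A.4.** *$f(\lambda)>0$ for all $\lambda\in\Pi^d$.*

**Theorem 1** *Assume A.1 to A.4. For each $n$, on an extension of the probability space, there is a centered Gaussian process $G_n$ with covariance (1) such that*

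$$\sup_{M\in\mathcal M_n}\ \sup_{\lambda\in\Pi^d}\ \frac{|\nu_n(\lambda,M)-G_n(\lambda,M)|}{(\det M)^{-1/2}+(b_n/n)^{1/2}\log n}=O_p(1).$$

The bound can be evaluated at any random $\widehat M_n\in\mathcal M_n$. Its size, eccentricity and orientation need not converge. The theorem requires no smoothness of $f$ beyond A.3 and no density for the innovations.

The remaining results concern matrices $M=m_nS$.

**A.5.** *$S$ ranges over a compact set $\mathcal N$ of symmetric positive definite matrices, $m_n\to\infty$, and $m_n/\min_rn_r\to0$.*

The last condition makes $n/n(l)\to1$ on the support of the window. For samples with comparable sides it just says $m_n^d=o(n)$. If $m_n^d\log n=O(n)$, a cube $\Lambda_n$ with $b_n\asymp m_n^d$ satisfies A.1 and $m_n\mathcal N\subset\mathcal M_n$ for large $n$. We always use such a cube under A.5. The error in Theorem 1 is then

$$m_n^{-d/2}+(m_n^d/n)^{1/2}\log n.\tag{3}$$

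The first term comes from the fourth cumulant of the innovations, and the second from the skewness of the estimator.

**Theorem 2** *Assume A.2 and A.5, fix $S\in\mathcal N$, and write $\nu_n(\lambda)=\nu_n(\lambda,m_nS)$.*

1. *Take two white noises $X_t=\mu+\varepsilon_t$ that satisfy A.3 and have different fourth moments. No sequence of laws on $C(\Pi^d)$ can be coupled with $\nu_n$ in both models with uniform error $o_p(m_n^{-d/2})$.*

2. *Let $X$ be Gaussian white noise and $k\ge0$. Suppose that $m_n^d\ge n^{1/2+\delta}$ for some $\delta>0$ and $m_n^d\log n=o(n)$. There is $c>0$ such that, for any continuous centered Gaussian processes $G_n'$ and any couplings,*
$$\liminf_n\Pr\Big\{\sup_\lambda|\nu_n(\lambda)-G_n'(\lambda)|\ge c\,(m_n^d/n)^{1/2}\log n\Big\}\ge\frac12 .$$

Thus, for $k\ge0$ and $m_n^d\asymp n^a$ with $a\in(0,1)\setminus\{1/2\}$, the rate (3) is optimal among centered Gaussian approximations determined by $f$. At $a=1/2$ the upper and lower bounds differ by a factor $\log n$.

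To pass from $G_n$ to the simpler process $Z_n$, put

$$\eta_n=\sum_j|\beta_j|\min\big\{1,\big((1+|j|)/m_n\big)^{1/2}\big\}.$$

By dominated convergence, $\eta_n\to0$.

**Theorem 3** *Assume A.2, A.3 and A.5.*

1. *If A.4 holds and $m_n^d\log n=O(n)$, there is a coupling with*
$$\sup_{S\in\mathcal N,\ \lambda\in\Pi^d}|\nu_n(\lambda,m_nS)-f(\lambda)Z_n(\lambda,m_nS)|=O_p\big((m_n^d/n)^{1/2}\log n+\eta_n(\log m_n)^{1/2}\big).$$

2. *If $m_n^d(\log n)^2=o(n)$, then, with or without A.4, for any $\lambda_1,\dots,\lambda_Q$ the processes $S\mapsto(\nu_n(\lambda_i,m_nS))_{i\le Q}$ converge weakly in $C(\mathcal N)^Q$. The limit is centered Gaussian, and its covariance between $(\lambda,S)$ and $(\lambda',S')$ is*
$$f(\lambda)^2\big(1_{\{\lambda-\lambda'\in2\pi\mathbb Z^d\}}+1_{\{\lambda+\lambda'\in2\pi\mathbb Z^d\}}\big)\frac{\int k(S^{-1}x)k(S'^{-1}x)\,dx}{(\det S\det S')^{1/2}}.$$

By part 2, any consistent estimator $\widehat S_n\in\mathcal N$ may be substituted at finitely many frequencies. Part 2 also shows that $\nu_n(\cdot,m_nS)$ is not tight in $C(\Pi^d)$ unless $f\equiv0$. Indeed, on an open subset of $(0,\pi)^d$ where $f$ is bounded below, the limiting values are independent and have variances bounded below. An approximation that is uniform in frequency must therefore depend on $n$.

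## 4. BOOTSTRAP BANDS WITH ESTIMATED SMOOTHING NUMBERS

Let $\sigma_n^2(\lambda,S)=Var[Z_n(\lambda,m_nS)]$, which is known, and define

$$Y_n(\lambda,S)=\frac{Z_n(\lambda,m_nS)}{\sigma_n(\lambda,S)},\qquad\Psi_n(S)=\sup_\lambda|Y_n(\lambda,S)|,\qquad T_n(S)=\sup_\lambda\frac{|\nu_n(\lambda,m_nS)|}{\sigma_n(\lambda,S)|\widetilde f_{m_nS}(\lambda)|}.$$

For $M=m_nS$, the event $T_n(S)\le c$ says that the band

$$\widetilde f_M(\lambda)\pm c\,\sigma_n(\lambda,S)\,|\widetilde f_M(\lambda)|\,(\det M/n)^{1/2}$$

contains $f_M(\lambda)$ at every frequency. Fix $\alpha\in(0,1)$. Let $c_n(S)$ and $\bar c_n$ be the $(1-\alpha)$-quantiles of $\Psi_n(S)$ and $\sup_{S\in\mathcal N}\Psi_n(S)$. Both can be computed by drawing the multipliers $\zeta_l$ in (2).

**Theorem 4** *Assume A.2 to A.5, $\sum_j|\beta_j|\log(2+|j|)<\infty$ and $m_n^d(\log n)^3=o(n)$. Let $S_0$ be an interior point of $\mathcal N$ among the symmetric matrices, and let $\widehat S_n$ take values in $\mathcal N$.*

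1. *$\Pr\{\sup_{S\in\mathcal N}T_n(S)\le\bar c_n\}\to1-\alpha$. In particular, $\liminf_n\Pr\{T_n(\widehat S_n)\le\bar c_n\}\ge1-\alpha$ for every $\widehat S_n$.*

2. *If $\widehat S_n-S_0=o_p((\log m_n)^{-1/2})$, then $\Pr\{T_n(\widehat S_n)\le c_n(\widehat S_n)\}\to1-\alpha$.*

3. *If $\delta_n\to0$ and $\delta_n(\log m_n)^{1/2}\to\infty$, then for the given field there are functions $\widehat S_n$ of the sample with $\|\widehat S_n-S_0\|\le\delta_n$ and $\Pr\{T_n(\widehat S_n)\le c_n(\widehat S_n)\}\to0$.*

Part 2 covers every selector that converges at a polynomial rate, while part 3 shows that consistency alone is not enough. The device in part 1, a supremum over the smoothing parameter, is used in other settings by Chernozhukov, Chetverikov and Kato (2014) and Armstrong and Kolesár (2018).

If $\sup_S\|f_{m_nS}-f\|_\infty=o\big((m_n^d/(n\log m_n))^{1/2}\big)$, the three conclusions also hold for coverage of $f$ itself. This is because (16) below is then unaffected by the change of centering.

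## APPENDIX

The positive constants $c,C$ do not depend on $n$, and $m=m_n$. We write $|\cdot|$ for a Euclidean or Hilbert norm, $|\cdot|_\infty$ for the largest absolute coordinate, and $\|Y\|_r=(E|Y|^r)^{1/r}$. The vectors $e_u$ form the standard basis. Besides classical facts on Gaussian variables, we use four published results.

**(R1)** (Talagrand's inequality; Giné, Latała and Zinn, 2000, Proposition 3.1.) For independent centered Hilbert-valued $Y_u$ with $|Y_u|\le y$, and $r\ge2$,

$$\Big\|\sum Y_u\Big\|_r\le C\Big\{\Big(\sum E|Y_u|^2\Big)^{1/2}+\sqrt r\sup_{|x|=1}\Big(\sum E\langle x,Y_u\rangle^2\Big)^{1/2}+ry\Big\}.$$

The supremum is at most the first term in the braces. For a linear map $L$ and independent centered $\varepsilon_u$ with $E\varepsilon_u^2\le1$ and $|\varepsilon_u|\le K$, this gives $\|L\varepsilon\|_r\le C(\|L\|_{HS}+\sqrt r\|L\|_{op}+rK\max_u|Le_u|)$.

**(R2)** (Boucheron, Lugosi and Massart, 2013, Theorem 6.10.) For such $\varepsilon_u$, $\Pr\{|L\varepsilon|>E|L\varepsilon|+2K\|L\|_{op}x\}\le e^{-x^2/2}$ for $x>0$.

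**(R3)** (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1.) Let $(\pi_\theta)$ be a weakly continuous curve of laws on $\mathbb R^D$, indexed by a compact interval. Suppose that $\partial_\theta\pi_\theta+\operatorname{div}(v_\theta\pi_\theta)=0$ in distributions, for a Borel field $v$ with $\iint|v_\theta|^2d\pi_\theta\,d\theta<\infty$. Then there is a random absolutely continuous path $(y_\theta)$ with marginals $\pi_\theta$ and $\dot y_\theta=v_\theta(y_\theta)$ almost everywhere.

**(R4)** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1.) For a bounded separable centered Gaussian process $Y$ with unit variances, $\sup_x\Pr\{|\sup|Y|-x|\le\epsilon\}\le4\epsilon(1+E\sup|Y|)$.

### Part 1. Lemmas

**Lemma 1** *Let $\mathcal U$ be finite, and let $\varepsilon_u$, $u\in\mathcal U$, be i.i.d. with mean zero, variance one, $E\varepsilon_u^4\le C_0$ and $|\varepsilon_u|\le K$. Let $A(a)=\sum_{i\le D}a_iA_i$ be symmetric $\mathcal U\times\mathcal U$ matrices with zero diagonal and $2\|A(a)\|_{HS}^2=|a|^2$ for all $a\in\mathbb R^D$. Suppose that*

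$$q\ge2,\qquad D\le e^q,\qquad \iota\ge e^{-q},\qquad qK\iota\le\rho\le C_0q^{-1/2},$$

*and that for all $x$, $a$ and $u$,*

$$\text{(i) }\sum_i|A_ix|^2\le\rho^2|x|^2,\qquad\text{(ii) }|A(a)e_u|\le\iota|a|,\qquad\text{(iii) }\Big\|\sup_{|a|=1}|A(a)\varepsilon|\Big\|_{4q}\le C_0.$$

*Then $F=(\varepsilon^\top A_i\varepsilon)_{i\le D}$ can be coupled with $G\sim N(0,I_D)$ so that, for every $a$,*

$$\|\langle a,F-G\rangle\|_q\le C\Big(q\rho|a|+q^2K^2\max_{u,v}|A(a)_{uv}|\Big),$$

*where $C$ depends only on $C_0$.*

**Proof.** The coupling, built in Step 5, will not depend on $a$. Fix $|a|=1$ and write $A=A(a)$. By (i), $\|A\|_{op}\le\rho$. Put

$$h_u=((A_i\varepsilon)_u)_{i\le D},\qquad g_u=\langle a,h_u\rangle=(A\varepsilon)_u,\qquad\varkappa=q\big(\iota+K\max|A_{uv}|\big).$$

Neither $h_u$ nor $g_u$ involves $\varepsilon_u$, and $F=\sum_u\varepsilon_uh_u$. Let $H$ be the matrix with rows $h_u$. Then $|g|\le\|H\|_{op}$, and (iii) bounds the $L^{4q}$ norm of $\|H\|_{op}$.

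*Step 1: maxima.* Let $h_*=\max_u|h_u|$ and $g_*=\max_u|g_u|$. By (R2), (i) and (ii),

$$\|h_u\|_r\le\rho+C\sqrt rK\iota\le C\rho\sqrt{r/q},\qquad r\ge q.$$

By (R1), $\|g_u\|_{4q}\le C\varkappa$. If $y_u$ is either $h_u$ or $g_u$, then $E|y_u|^4\le C(E|y_u|^2)^2$ and $\sum_uE|y_u|^2\le D$. Hence, for $r\ge2q$,

$$E\max_u|y_u|^r\le\sum_u(E|y_u|^4)^{1/2}(E|y_u|^{2r-4})^{1/2}\le CD\max_u\|y_u\|_{2r}^{r-2}.$$

Since $D\le e^q$ and $\rho,\varkappa\ge e^{-q}$, the maxima satisfy the same bounds as their terms, up to a constant. Taking $r=2qj$ and using $j^j\le e^jj!$, we get

$$\|g_*\|_{2q}\le C\varkappa,\qquad\|h_*^j\|_{2q}\le(C\rho)^j\sqrt{j!}\quad(j\ge0).\tag{4}$$

A superscript $z$ will mean that $\varepsilon$ is replaced by $z\varepsilon=(z_u\varepsilon_u)$. For a seminorm $\psi$, the function $z\mapsto\|\psi(z\varepsilon)\|_r$ is convex. On $[0,1]^{\mathcal U}$ it is therefore largest at a vertex, where Jensen's inequality bounds it by $\|\psi(\varepsilon)\|_r$. Now split a complex $z$ with $|z|_\infty\le2$ into four nonnegative parts. It follows that the $L^r$ norms of $h_*^z$, $g_*^z$ and $|g^z|$ are at most eight times those of $h_*$, $g_*$ and $|g|$.

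*Step 2: decoupling.* Let $\varepsilon'$ be an independent copy of $\varepsilon$. Let $\xi_u$ be a centered function of $(\varepsilon_u,\varepsilon_u')$ with $\|\xi_u\|_2\le s$ and $|\xi_u|\le\bar s$. We claim that, for $j\ge0$,

$$\Big\|\sum_u\xi_ug_uh_u^{\otimes j}\Big\|_q\le C(C\rho)^j\sqrt{j!}\,(\sqrt q\,s+q\bar s\varkappa).\tag{5}$$

Take the $z_u-1$ independent and uniform on the roots of unity of order $2j+2$. Then $\Pr\{z_u=0\}=1/(2j+2)$ and $Ez_u^i=1$ for $0\le i\le j+1$. The tensor $g_uh_u^{\otimes j}$ is a polynomial of degree $j+1$ in $(\varepsilon_v)_{v\ne u}$, so

$$\sum_u\xi_ug_uh_u^{\otimes j}=(2j+2)\,E_z\sum_{u:z_u=0}\xi_ug_u^z(h_u^z)^{\otimes j}.$$

For fixed $z$, the $\xi_u$ with $z_u=0$ are independent of $z\varepsilon$. By (R1), the $L^q$ norm of the inner sum, conditionally on $z\varepsilon$, is at most $C(\sqrt q\,s|g^z|+q\bar sg_*^z)(h_*^z)^j$. The Cauchy–Schwarz inequality and Step 1 give (5).

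*Step 3: sums without the weights $\xi_u$.* For positive semidefinite $P$, Schur's inequality for entrywise products states that $\|P\circ P'\|_{op}\le\max_uP_{uu}\|P'\|_{op}$. For $j\ge1$ it yields

$$\Big|\sum_ug_uh_u^{\otimes j}\Big|^2=g^\top(HH^\top)^{\circ j}g\le\|H\|_{op}^4h_*^{2j-2}.$$

By (iii) and (4),

$$\Big\|\sum_ug_uh_u^{\otimes j}\Big\|_q\le C(C\rho)^{j-1}\sqrt{j!}.\tag{6}$$

For $j=1$ we also need concentration. Let

$$V=\sum_ug_uh_u-a/2=\big(\varepsilon^\top AA_i\varepsilon-\operatorname{tr}AA_i\big)_{i\le D}.$$

Its diagonal part is $\sum_v(\varepsilon_v^2-1)(\langle Ae_v,A_ie_v\rangle)_i$. By (ii), the $v$-th vector has norm at most $\iota|Ae_v|\le\iota^2$. So (R1) bounds this part in $L^q$ by $C(\sqrt q\,\iota+qK^2\iota^2)\le C\sqrt q\rho$.

The off-diagonal part is $4E_z\sum_{v:z_v=0}\varepsilon_vy_v^z$, where now $z$ is uniform on $\{0,1\}^{\mathcal U}$ and $y_v^z=((AA_i(z\varepsilon))_v)_i$. By (i) and (ii), the map $x\mapsto(AA_ix)_i$ has Hilbert–Schmidt norm at most $\rho$, operator norm at most $\rho^2$, and columns of norm at most $\iota$. Thus (R1) gives $\|(\sum_v|y_v^z|^2)^{1/2}\|_q\le C\rho$. Also $|y_v^z|\le\iota\|H^z\|_{op}$. Applying (R1) conditionally on $z\varepsilon$ bounds the off-diagonal part by $C(\sqrt q\rho+qK\iota)$. Therefore

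$$\|V\|_q\le C\sqrt q\,\rho.\tag{7}$$

*Step 4: the velocity.* Let $Z\sim N(0,I_D)$ be independent of $(\varepsilon,\varepsilon')$. For $0<\theta<\pi/2$ put

$$F_\theta=F\cos\theta+Z\sin\theta,\qquad v_\theta(F_\theta)=E[Z\cos\theta-F\sin\theta\mid F_\theta].$$

By (5) with $j=0$ and $\xi_u=\varepsilon_u$,

$$\|\langle a,v_\theta(F_\theta)\rangle\|_q\le C(\sqrt q+qK\varkappa).\tag{8}$$

We now improve this bound for $\theta$ away from zero. Let $t=\cot\theta$, $\Delta_u=\varepsilon_u'-\varepsilon_u$ and $\chi_u=1\{|\Delta_u|\le R\}$, with $R>0$ to be chosen.

Exchanging $\varepsilon_u$ and $\varepsilon_u'$ changes the sign of $\Delta_u\chi_ug_u$. Its effect on $F_\theta$ is the same as that of shifting $Z$ by $x_u=2t\Delta_uh_u$. This shift has likelihood ratio $\ell_u=\exp(\langle x_u,Z\rangle-|x_u|^2/2)$. Hence $E[\Delta_u\chi_ug_u(1+\ell_u)\mid F_\theta]=0$. Since $\langle a,F\rangle=-E[\sum_u\Delta_ug_u\mid\varepsilon,Z]$, it follows that

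$$E[\langle a,F\rangle\mid F_\theta]=E\Big[-\tau_0+\frac12\sum_u\Delta_u\chi_ug_u(\ell_u-1)\Bigm|F_\theta\Big],\qquad\tau_0=\sum_u\Delta_u(1-\chi_u)g_u.$$

Expand $\ell_u-1=\sum_{j\ge1}I_j(x_u^{\otimes j})/j!$ in the Wiener chaoses of $Z$, and put $\tau_j=\sum_u\Delta_u^{j+1}\chi_ug_uh_u^{\otimes j}$ for $j\ge1$. Then $\langle a,v_\theta(F_\theta)\rangle$ is the conditional expectation, given $F_\theta$, of

$$\cos\theta\,\langle a-\tau_1,Z\rangle+\sin\theta\,\tau_0-\frac{\sin\theta}2\sum_{j\ge2}\frac{(2t)^j}{j!}I_j(\tau_j).\tag{9}$$

Hypercontractivity, applied conditionally on $(\varepsilon,\varepsilon')$, gives $\|I_j(\tau_j)\|_q\le q^{j/2}\sqrt{j!}\,\|\tau_j\|_q$.

Let $\mu_j=E[\Delta_u^{j+1}\chi_u]$. By symmetry, $\mu_2=0$. The fourth moment bound gives $|2-\mu_1|\le CR^{-2}$ and $|\mu_j|\le CR^{j-3}$ for $j\ge3$. We apply (5) to $\xi_u=\Delta_u^{j+1}\chi_u-\mu_j$ when $j\ge1$, and to $\xi_u=\Delta_u(1-\chi_u)$ when $j=0$. In every case we may take $s=CR^{j-1}$ and $\bar s=4KR^j$. Put $\Omega=\sqrt q/R+qK\varkappa$. Together with (6) and (7), we obtain

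$$\|\tau_0\|_q\le C\Omega,\qquad\|a-\tau_1\|_q\le C(R^{-2}+\sqrt q\rho+\rho R\Omega),$$

$$\|\tau_j\|_q\le C(C_1\rho R)^j\sqrt{j!}\,\big(\Omega+\rho^{-1}R^{-3}\big)\qquad(j\ge2),$$

where $C$ and $C_1$ do not depend on $R$.

Choose $R=\tan\theta/(4C_1\sqrt q\rho)$. The series in (9) is then dominated in $L^q$ by a geometric series of ratio $1/2$. Moreover $\sin\theta/R\le C\sqrt q\rho$ and $\sqrt q\rho R\cos\theta\le C$. So (9) has $L^q$ norm at most $C(\sqrt qR^{-2}+q\rho+qK\varkappa)$. Combining this with (8),

$$\|\langle a,v_\theta(F_\theta)\rangle\|_q\le C\big(\sqrt q\min\{1,q\rho^2/\theta^2\}+q\rho+qK\varkappa\big).\tag{10}$$

*Step 5: the coupling.* For smooth compactly supported $\phi$, the derivative of $E\phi(F_\theta)$ is $E\langle\nabla\phi(F_\theta),v_\theta(F_\theta)\rangle$. Also $E|v_\theta(F_\theta)|^2\le D$. Thus (R3) applies to the laws of $F_\theta$ on $[0,\pi/2]$, and the endpoints of the resulting path couple $F$ with $G$. By Minkowski's inequality, $\|\langle a,F-G\rangle\|_q$ is at most the integral of (10), which is at most $C(q\rho+qK\varkappa)$. Since $q^2K\iota\le q\rho$, the lemma follows. ■

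For the next lemma let $(\mathcal Tx)_t=\sum_j\beta_jx_{t-j}$ and $B(w)=\mathcal T^*\Theta(w)\mathcal T$. Let $B^\circ(w)$ be the diagonal part of $B(w)$. All sequences $w$ are real, even and supported on $\Lambda_n$.

**Lemma 2** *Assume A.1 and A.3.*

*(a) We have*
$$\|B(w)\|_{HS}\le C|w|,\qquad|B(w)e_u|\le\frac{C|w|}{\sqrt n},\qquad|B(w)_{uv}|\le\frac{C|w|_\infty}{\sqrt n},\qquad\|B(w)\|_{op}\le\frac{C}{\sqrt n}\sum_l|w_l|.$$
*Under A.4, also $\|B(w)\|_{HS}\ge c|w|$.*

*(b) $B^\circ(w)=\sum_{l,j}w_l\beta_j\beta_{j+l}D_{lj}$, where the $D_{lj}$ are diagonal, do not depend on $w$, and satisfy $\|D_{lj}\|_{HS}\le C$ and $\|D_{lj}\|_{op}\le Cn^{-1/2}$.*

*(c) Let $q=\log n$. If the $\xi_u$ are independent and centered, with $E\xi_u^2\le1$ and $|\xi_u|\le\sqrt n/q$, then*
$$\Big\|\sup_{|w|\le1}\big(|B(w)\xi|+|B^\circ(w)\xi|\big)\Big\|_{4q}\le C.$$

**Proof.** By A.1, $1\le n/n(l)\le C$ on $\Lambda_n$, so all the bounds in (a) hold for $\Theta(w)$. The upper bounds pass to

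$$B(w)_{uv}=\sum_{j,j'}\beta_j\beta_{j'}\Theta(w)_{u+j,v+j'}\tag{11}$$

by the triangle inequality. Under A.4, $\mathcal T$ has a bounded inverse on $\ell^2$, which gives the lower bound. Part (b) is (11) with $u=v$ and $(D_{lj})_{uu}=\sqrt n\,n(l)^{-1}1\{u+j\in N(l)\}$.

The diagonal term in (c) is bounded by (b) and (R1). For the other term put $x=1_N\mathcal T\xi$ and $w_l'=w_ln/n(l)$, and let hats denote Fourier series. By Parseval's identity,

$$|B(w)\xi|^2\le\frac Cn\int_{\Pi^d}|\widehat{w'}|^2|\widehat x|^2.\tag{12}$$

Divide the torus into $b_n$ congruent cells $\mathcal C$, centered at the points $(2\pi i_r/(2L_r+1))_{r\le d}$. Expand $\widehat{w'}$ in its Taylor series at each center, and apply the discrete Parseval identity to each derivative. Since $|l_r|\pi/(2L_r+1)\le\pi/2$, this gives

$$\Big(\sum_{\mathcal C}\sup_{\mathcal C}|\widehat{w'}|^2\Big)^{1/2}\le e^{\pi d/2}\sqrt{b_n}\,|w'|.$$

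Hence $\sup_{|w|\le1}|B(w)\xi|\le C(b_n/n)^{1/2}\max_{\mathcal C}\|\widehat x\|_{L^2(\mathcal C)}$.

The map $\xi\mapsto\widehat x\in L^2(\mathcal C)$ has Hilbert–Schmidt norm at most $C(n/b_n)^{1/2}$, operator norm at most $C$, and columns of norm at most $Cb_n^{-1/2}$. By (R1) and A.1, the $L^{4q}$ norm of $\|\widehat x\|_{L^2(\mathcal C)}$ is at most $C(n/b_n)^{1/2}$. The maximum over the cells costs a factor $b_n^{1/(4q)}\le C$. ■

The last lemma concerns only the Gaussian process $Y_n$. Let $\bar\Phi$ be the standard normal tail. Define $u=u_n$ as the large solution of $(um)^d\bar\Phi(u)=1$, and put $u_x=u+x/u$. Then $u^2\sim2d\log m$ and $(um)^d\bar\Phi(u_x)\to e^{-x}$.

**Lemma 3** *Assume A.2 and A.5, and let $S_0$ be interior to $\mathcal N$. There is $C$ such that, for all real $x$ and all integers $J\ge1$:*

*(a) $\limsup_n\sup_{S\in\mathcal N}\Pr\{\Psi_n(S)>u_x\}\le Ce^{-x}$;*

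*(b) $\limsup_n\Pr\{\max_{0\le j<J}\Psi_n((1+j/u)S_0)\le u_x\}\le Ce^x/J$;*

*(c) if $u\delta_n\to0$, then $\sup_{\|S-S_0\|\le\delta_n}|\Psi_n(S)-\Psi_n(S_0)|=o_p(1/u)$.*

**Proof.** We have $k\ge1/2$ near zero and $\cos^2y+\cos^22y\ge c$ for all $y$. Pairing the lags $l$ and $2l$ shows that $c\le\sigma_n\le C$. Therefore

$$\|Y_n(\lambda,S)-Y_n(\lambda',S')\|_2\le C(m|\lambda-\lambda'|+\|S-S'\|).$$

For $0<\eta\le1$, consider a cell of diameter $O(\eta/u)$ in the variables $(m\lambda,S)$, and a point $y_0$ in it. Write $Y_n(y)=r(y)Y_n(y_0)+R(y)$, with $R$ independent of $Y_n(y_0)$. On the cell, $0\le1-r\le C\eta^2/u^2$. By the Dudley and Borell inequalities, the supremum $R_*$ of $|R|$ on the cell satisfies

$$\Pr\{uR_*>C\eta(1+z)\}\le e^{-z^2},\qquad z\ge0.$$

By log-concavity, $\bar\Phi(u_x-z)\le\bar\Phi(u_x)e^{2uz}$ for all $z\ge0$, once $n$ is large.

*(a)* Take $\eta=1$. The probability that $|Y_n|$ exceeds $u_x$ on a cell is at most $2\bar\Phi(u_x)Ee^{2uR_*}\le C\bar\Phi(u_x)$. There are $O((um)^d)$ cells.

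*(b)* Use the grid of points $\lambda=i/(um)\in[1,2]^d$, $i\in\mathbb Z^d$, and $S=(1+s)S_0$, $s=j/u$, $0\le j<J$. Let $\Xi$ count the grid points at which $Y_n>u_x$. Then $E\Xi\to Je^{-x}$.

For two distinct grid points let $r$ be the correlation, and put $\omega=m(\lambda-\lambda')$. In the covariance, summation by parts shows that the terms in $\cos(l\cdot(\lambda+\lambda'))$ contribute $O(1/m)$, and those in $\cos(l\cdot(\lambda-\lambda'))$ contribute $O(1/|\omega|)$. So $|r|\le C/|\omega|$. Fix $C_2$ such that $|r|\le1/2$ when $|\omega|>C_2$.

Suppose $|\omega|\le C_2$. The quantity $1-r^2$ is a relative least squares residual, so dropping the bounded weights $n/n(l)$ changes it by a bounded factor. Without these weights, the correlation equals

$$\int\phi_s(y)\phi_{s'}(y)\cos(y\cdot\omega)\,dy+O(1/m),$$

where $\phi_s$ is $k(S_0^{-1}y/(1+s))$ normalized in $L^2$. The absolute value of the integral is at most

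$$\frac12\int(\phi_s^2+\phi_{s'}^2)\,|\cos(y\cdot\omega)|\,dy\le1-c|\omega|^2.$$

It is also at most $1-\frac12\int(|\phi_s|-|\phi_{s'}|)^2\le1-c|s-s'|^2$. The last step uses the Cauchy–Schwarz inequality and $\int|y|^2\phi_s^2=(1+s)^2\int|y|^2\phi_0^2$. As $u^2/m\to0$, all distinct grid points satisfy

$$1-|r|\ge c\min\{1,(|i-i'|^2+|j-j'|^2)/u^2\}.$$

Two given points both exceed $u_x$ with probability at most

$$\bar\Phi\big(u_x\sqrt{2/(1+r)}\big)\le\bar\Phi(u_x)e^{-u_x^2(1-r)/4}.$$

Pairs with $|\omega|\le u^3$ therefore contribute at most $(C+CJu^{4d}e^{-cu^2})E\Xi$ to $Var[\Xi]$. For the other pairs, $|r|\le Cu^{-3}$. The derivative in $r$ of the joint tail is the bivariate normal density, so the covariance of the two indicators is at most $C|r|e^{-u_x^2/(1+|r|)}=o(\bar\Phi(u_x)^2)$. Thus $Var[\Xi]\le CE\Xi+o(1)$, and Chebyshev's inequality proves (b).

*(c)* Fix $x$ and $\epsilon>0$. Let $\mathcal B_n$ be the event that, for some $\lambda$ and some $S,S'$ within $\delta_n$ of $S_0$,

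$$|Y_n(\lambda,S)|>u_x\qquad\text{and}\qquad|Y_n(\lambda,S)-Y_n(\lambda,S')|>\epsilon/u.$$

Use $O((um/\eta)^d)$ cells, each the product of a cube of frequencies with the whole ball of matrices. If $\eta$ is small and $|Y_n(y_0)|\le2u$, the second inequality forces $uR_*>\epsilon/4$. So each cell contributes at most

$$2\bar\Phi(2u)+2\bar\Phi(u_x)E\big[e^{2uR_*}1\{uR_*>\epsilon/4\}\big].$$

It follows that $\limsup_n\Pr(\mathcal B_n)\le Ce^{-x}\eta^{-d}e^{-c\epsilon^2/\eta^2}$. Letting $\eta\to0$ gives $\Pr(\mathcal B_n)\to0$.

Suppose that $\Psi_n(S_0)>u_x$ and $\mathcal B_n$ fails. Evaluating at a frequency that attains the larger of $\Psi_n(S)$ and $\Psi_n(S_0)$ shows that they differ by at most $\epsilon/u$. Finally, let $x\to-\infty$ and use (b) with $J=1$. ■

### Part 2. Main Proofs

We may take $\mu=0$. Define

$$Q^*(w)=\sqrt n\sum_lw_l(c_l^*-\gamma_l),\qquad Q(w)=X^\top\Theta(w)X-E[X^\top\Theta(w)X].$$

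Then $\nu_n(\lambda,M)=(2\pi)^{-d}(\det M)^{-1/2}Q^*(w^{\lambda,M})$, and $Q(w)$ is the centered quadratic form in $\varepsilon$ with matrix $B(w)$. Any centered quadratic form in $\varepsilon$ with matrix $B$ has variance at most $C\|B\|_{HS}^2$.

The unit cubes centered at the lattice points of $M[-1,1]^d$ lie in the image under $M$ of a fixed ball. Hence $|w^{\lambda,M}|^2\le C\det M$ on $\mathcal M_n$. Also $1\le|w^{\lambda,M}|_\infty\le C$.

Let $\bar X_l$ be the average of $X$ over $N(l)$, so that $\|\bar X_l\|_4\le Cn^{-1/2}$. Estimating the mean changes the $l$-th covariance by $\bar X^2-\bar X(\bar X_l+\bar X_{-l})$, which has $L^2$ norm $O(1/n)$. By the Cauchy–Schwarz inequality,

$$E\sup_{|w|\le1}|Q^*(w)-Q(w)|\le C(b_n/n)^{1/2}.\tag{13}$$

**Proof of Theorem 1**

Put $q=\log n$, $K=n^{1/p}$ and

$$[w]=|w|_\infty+q(b_n/n)^{1/2}|w|.$$

Since $p>4$, $q^2K=o(n^{1/4})$. Moreover,

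$$n^{-1/4}|w|\le[w].\tag{14}$$

Indeed, the second term of $[w]$ suffices when $b_n\ge\sqrt n$, and the first suffices otherwise.

The sequence $w^{\lambda,M}$ is Lipschitz, with constant $O(n^2)$, in the bounded parameter $(\lambda,M^{-1})$. So these sequences have a Euclidean $n^{-1}$-net $\mathcal W_n$, chosen among them, with at most $n^C$ elements. Taking a maximum over $n^C$ variables increases a common $L^q$ bound by at most the factor $e^C$.

*Truncation.* Write $\varepsilon=\varepsilon^{(1)}+\varepsilon^{(2)}$, where $\varepsilon_u^{(1)}$ is $\varepsilon_u1\{|\varepsilon_u|\le K\}$ minus its mean. Put $X^{(i)}=\mathcal T\varepsilon^{(i)}$ and $s_n^2=Var[\varepsilon_0^{(1)}]$. Then $1-s_n^2=O(K^{2-p})=o(n^{-1/2})$.

Let $\bar Q$ be defined like $Q$, with innovations $\bar\varepsilon=\varepsilon^{(1)}/s_n$. For large $n$ these are bounded by $4K$ and have bounded fourth moments. We have

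$$Q(w)-s_n^2\bar Q(w)=2X^{(2)\top}\Theta(w)X^{(1)}+X^{(2)\top}\Theta(w)X^{(2)}-(1-s_n^2)\sqrt n\sum_lw_l\gamma_l.$$

Now $E\sum_{t\in N}|X_t^{(2)}|\le CnK^{1-p}=CK$. By (R1),

$$\|(\Theta(w)X^{(1)})_t\|_q\le Cqn^{-1/2}(|w|+K|w|_\infty).$$

Taking maxima over $t\in N$ and $w\in\mathcal W_n$, and using (14), we find that uniformly on $\mathcal W_n$

$$|Q(w)-s_n^2\bar Q(w)|\le O_p(1)\,qn^{-1/2}(K|w|+K^2|w|_\infty)+o(|w|_\infty)=O_p([w]).$$

*Reduction to Lemma 1.* Let $\mathcal E$ be the space of sequences $w$ that vanish for $|l|_\infty\le L_0$. By Lemma 2(a) and (b), we can fix $L_0$ so large that $\|B(w)-B^\circ(w)\|_{HS}\ge c|w|$ on $\mathcal E$.

For $w\in\mathcal E$, let $A(w)$ be the restriction of $B(w)-B^\circ(w)$ to $\mathcal U\times\mathcal U$. Here $\mathcal U\subset\mathbb Z^d$ is finite, and so large that the discarded part has Hilbert–Schmidt norm at most $|w|/n$. The norm $\sqrt2\|A(w)\|_{HS}$ is equivalent to $|w|$, uniformly for large $n$. We use it to identify $\mathcal E$ with $\mathbb R^D$. If $\mathcal E=\{0\}$, there is nothing to couple.

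We apply Lemma 1 to $\bar\varepsilon$, with

$$\iota=Cn^{-1/2},\qquad\rho=C'\big((b_n/n)^{1/2}+qKn^{-1/2}\big).$$

Condition (ii) follows from Lemma 2(a), and (iii) from Lemma 2(c) with $\xi=1_{\mathcal U}\bar\varepsilon$. For (i), each basis vector $w=(e_l+e_{-l})/\sqrt2$ of $\mathcal E$ has $\|A(w)\|_{op}\le Cn^{-1/2}$. So the map $w\mapsto A(w)x$ has Hilbert–Schmidt norm at most $C(b_n/n)^{1/2}|x|$, for either of the two equivalent norms on $\mathcal E$. The numerical conditions hold by A.1.

Extend the probability space so that it carries the vector $G$ of Lemma 1. Let $W$ be a centered Gaussian linear process on the symmetric Hilbert–Schmidt matrices, with $Var[W(B)]=2\|B\|_{HS}^2$ and $W(A(a))=\langle a,G\rangle$. It is obtained by adding independent normal variables on the orthogonal complement of the range of $A$. For $w\in\mathcal E$, Lemma 1, Lemma 2(a) and (14) give

$$\|\bar\varepsilon^\top A(w)\bar\varepsilon-W(A(w))\|_q\le C(q\rho|w|+q^2K^2n^{-1/2}|w|_\infty)\le C[w].$$

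We apply this to the projections on $\mathcal E$ of the elements of $\mathcal W_n$.

*Remaining terms.* Three parts of $B(w)$ have been left out. Each contributes $O_p(1)|w|_\infty$, uniformly in $w$, both to $\bar Q(w)$ and to $W(B(w))$.

- The lags $|l|_\infty\le L_0$ are bounded in number, and each gives a variable of bounded variance.
- By Lemma 2(b), the diagonal contributes at most $|w|_\infty\sum_{l,j}|\beta_j\beta_{j+l}||V_{lj}|$, where the $V_{lj}$ do not depend on $w$ and $\|V_{lj}\|_2\le C$.
- The entries outside $\mathcal U\times\mathcal U$ give a linear functional of Euclidean norm $O_p(\sqrt{b_n}/n)$, and $|w|\le\sqrt{b_n}|w|_\infty$.

In addition, $(1-s_n^2)W(B(w))=O_p((q/n)^{1/2}|w|)$ uniformly on $\mathcal W_n$. Together with (13), these bounds give

$$\max_{w\in\mathcal W_n}|Q^*(w)-W(B(w))|/[w]=O_p(1).$$

The linear functional $w\mapsto Q^*(w)-W(B(w))$ has Euclidean norm $O_p(\sqrt{b_n})$, and $[w^{\lambda,M}]\ge1$. Hence the bound extends from the net to all $w^{\lambda,M}$. Finally,

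$$G_n(\lambda,M)=(2\pi)^{-d}(\det M)^{-1/2}W(B(w^{\lambda,M}))$$

has covariance (1), because $\mathcal T\mathcal T^*=\Gamma$. The bounds on $|w^{\lambda,M}|$ and $|w^{\lambda,M}|_\infty$ complete the proof. ■

**Proof of Theorem 2**

For white noise,

$$(\det M)^{1/2}\int_{\Pi^d}\nu_n(\lambda)\,d\lambda=\sqrt n(c_0^*-1)\to_dN(0,E\varepsilon_0^4-1).$$

Under a coupling with error $o_p(m^{-d/2})$, the same functional of the approximating process has the same limit. It cannot have two different limits, which proves part 1.

For part 2, put $\rho=(m^d/n)^{1/2}$. By (13), $\nu_n$ is uniformly within $O_p(\rho)$ of

$$\nu^0(\lambda)=\varepsilon^\top P_\lambda\varepsilon-\operatorname{tr}P_\lambda,\qquad P_\lambda=(2\pi)^{-d}(\det M)^{-1/2}\Theta(w^{\lambda,M}).$$

So it suffices to treat $\nu^0$. We have $\|P_\lambda\|_{HS}\le C$ and $\|P_\lambda\|_{op}\le C\rho$.

To compute $\operatorname{tr}P_\lambda^3$, use A.5 and the identity

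$$4\cos x\cos y\cos(x+y)=1+\cos2x+\cos2y+\cos(2x+2y).$$

For $\lambda\in[1,2]^d$, summation by parts makes the three oscillating sums negligible. Thus, uniformly on this set,

$$\operatorname{tr}P_\lambda^3=\frac{(\det M/n)^{1/2}}{4(2\pi)^{3d}}\Big(\iint k(x)k(y)k(x+y)\,dx\,dy+o(1)\Big)\ge c\rho.$$

Let $t=c_1\sqrt{\log n}$, with $c_1>0$ small, so that $t\rho\to0$. For Gaussian innovations,

$$\log Ee^{t\nu^0(\lambda)}=\sum_{j\ge2}\frac{(2t)^j\operatorname{tr}P_\lambda^j}{2j},\qquad|\operatorname{tr}P_\lambda^j|\le C(C\rho)^{j-2}.$$

It follows that $Ee^{\pm4t\nu^0(\lambda)}\le e^{Ct^2}$. It also follows that $J_\pm=\int_{[1,2]^d}e^{\pm t\nu^0}d\lambda$ satisfy $EJ_\pm\ge1$ and $\log(EJ_+/EJ_-)\ge ct^3\rho$.

The gradient of $J_\pm$ in $\varepsilon$ is $\pm2t(2\pi)^{-d}(\det M)^{-1/2}\Theta(w^\pm)\varepsilon$, where

$$w_l^\pm=k(M^{-1}l)\int_{[1,2]^d}e^{\pm t\nu^0(\lambda)}\cos(l\cdot\lambda)\,d\lambda.$$

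Bessel's inequality gives $|w^\pm|^2\le C\int_{[1,2]^d}e^{\pm2t\nu^0}$. By (12), $|\Theta(w)\varepsilon|^2\le C|w|^2I^{\max}$, where $I^{\max}=n^{-1}\sup_\lambda|\sum_{s\in N}\varepsilon_se^{-is\cdot\lambda}|^2$. Dudley's inequality gives $\|I^{\max}\|_2\le C\log n$. By the Gaussian Poincaré inequality,

$$Var[J_\pm]\le Ct^2m^{-d}e^{Ct^2}\log n=o(\rho^2)$$

for small $c_1$, since $\rho^2\ge m^{-d}n^{2\delta}$.

Consider the functional

$$\mathcal D(x)=\log\int_{[1,2]^d}e^{tx}-\log\int_{[1,2]^d}e^{-tx}.$$

We have shown that $\mathcal D(\nu^0)\ge ct^3\rho/2$ with probability tending to one. The functional is odd, so $\Pr\{\mathcal D(G_n')\le0\}\ge1/2$. It is also $2t$-Lipschitz for the supremum norm. Hence $\sup_\lambda|\nu^0-G_n'|\ge ct^2\rho/4$ with probability at least $1/2-o(1)$. ■

**Proof of Theorem 3**

Let $M=mS$ and $P=(\det M)^{-1/2}\Theta(w^{0,M})$. Then $P_{st}=\psi(t-s)1_N(s)1_N(t)$. The function $\psi$ is supported on $O(m^d)$ lags, is $O((nm^d)^{-1/2})$, and has increments $O(m^{-1}(nm^d)^{-1/2})$.

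Shift one index of $P$ by $j$. The change in $\psi$ contributes $O(|j|/m)$ in Hilbert–Schmidt norm. The change in the indicator affects $O(n|j|/m)$ rows or columns, and contributes $O((|j|/m)^{1/2})$. The total change is also always $O(1)$.

Now $(\det M)^{-1/2}\Theta(w^{\lambda,M})_{st}$ is the real part of $P_{st}e^{i(t-s)\cdot\lambda}$, and $\sum_{j,j'}\beta_j\beta_{j'}e^{i(j'-j)\cdot\lambda}=(2\pi)^df(\lambda)$. So (11) gives, without using A.4,

$$(\det M)^{-1/2}\big\|B(w^{\lambda,M})-(2\pi)^df(\lambda)\Theta(w^{\lambda,M})\big\|_{HS}\le C\eta_n.\tag{15}$$

*Part 1.* With $W$ as in the proof of Theorem 1, the process $(\det M)^{-1/2}W(\Theta(w^{\lambda,M}))$ has the law of (2). Take it as $Z_n$. By (15), $G_n-fZ_n$ has standard deviation at most $C\eta_n$. Its maximum over a net of $m^C$ points of $\Pi^d\times\mathcal N$ is therefore $O_p(\eta_n\sqrt{\log m})$.

Both $G_n$ and $Z_n$ are linear functionals of $(\det M)^{-1/2}w^{\lambda,M}$ with Euclidean norm $O_p(m^{d/2})$. For a fine enough net, passing to the nearest net point changes them by $O_p(1/m)$, and changes $f$ by $O(\eta_n)$. Since $\sup|Z_n|=O_p(\sqrt{\log m})$ and $\eta_n\ge cm^{-1/2}$, part 1 follows from Theorem 1.

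*Part 2.* Let $\nu_n^\varepsilon$ be the process computed from the white noise $\varepsilon$. By (13) and (15), $\nu_n-(2\pi)^df\nu_n^\varepsilon\to_p0$ at each $(\lambda,S)$. By part 1, $(2\pi)^d\nu_n^\varepsilon-Z_n\to_p0$. Riemann sums and summation by parts in (2) now give the stated finite-dimensional limits.

Under A.4, tightness follows from Theorem 1 and Dudley's inequality, because

$$\|G_n(\lambda,mS)-G_n(\lambda,mS')\|_2\le C\|S-S'\|.$$

In general, the field $X_t+\delta\varepsilon_t$ satisfies A.4 for every $\delta>\sum_j|\beta_j|$, and its process $\nu_n$ is a quadratic polynomial in $\delta$. The value at $\delta=0$ is a fixed linear combination of the values at three such $\delta$. It is therefore tight. ■

**Proof of Theorem 4**

We have $\min\{1,((1+|j|)/m)^{1/2}\}\log m\le C\log(2+|j|)$. Dominated convergence thus gives $\eta_n\log m\to0$, and the error in Theorem 3(1) is $o_p(1/u)$. Moreover $E\sup_S\Psi_n(S)\le Cu$, and

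$$\|f_{mS}-f\|_\infty\le C\sum_l|\gamma_l|\min\{1,|l|/m\}\le C\eta_n.$$

Hence $\sup_S\|\widetilde f_{mS}-f\|_\infty=O_p(u(m^d/n)^{1/2}+\eta_n)=o_p(u^{-2})$. As $f$ and $\sigma_n$ are bounded below,

$$\sup_{S\in\mathcal N}|T_n(S)-\Psi_n(S)|=o_p(1/u).\tag{16}$$

Part 1 follows from (16) and (R4).

For part 2, choose $\delta_n=o(1/u)$ with $\Pr\{\|\widehat S_n-S_0\|>\delta_n\}\to0$. By (16) and Lemma 3(c),

$$T_n(\widehat S_n)=\Psi_n(S_0)+o_p(1/u).$$

Let $F_{n,S}$ be the distribution function of $\Psi_n(S)$. By (R4), it is Lipschitz with constant $Cu$. Lemma 3(c) then gives $\|F_{n,S}-F_{n,S_0}\|_\infty\to0$, uniformly for $\|S-S_0\|\le\delta_n$. Consequently

$$F_{n,\widehat S_n}(T_n(\widehat S_n))=F_{n,S_0}(\Psi_n(S_0))+o_p(1).$$

The first term on the right is uniformly distributed on $[0,1]$, which proves part 2.

For part 3, let $\widehat S_n$ maximize $T_n$ over the matrices $(1+j/u)S_0$, with $j$ an integer and $0\le j\le u\delta_n/\|S_0\|$. For large $n$ these matrices lie in $\mathcal N$, and their number tends to infinity. By Lemma 3(a), there is $x$ such that $\sup_Sc_n(S)\le u_x$ for large $n$. By (16) and Lemma 3(b),

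$$\limsup_n\Pr\{T_n(\widehat S_n)\le c_n(\widehat S_n)\}\le Ce^{x+1}/J$$

for every $J$. Letting $J\to\infty$ completes the proof. ■
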